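# A Third-Order LPV System on Which Low-Degree Multiplier Tests for Data-Driven Dissipativity Are Exponentially Conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far multiplier-based tests for the finite-horizon $\ell_2$-gain of linear parameter-varying (LPV) systems can be improved. The tests considered are quadratic in the signals and polynomial in the entire scheduling trajectory. They may combine Finsler multipliers, vertex checks of a multi-affine matrix, and sums of squares, and they include the data-driven convex hull and S-procedure tests of Verhoek et al. We give a third-order single-input single-output system, with one scheduling variable in $[0,1]$ and no rate bound, whose gain over $T$ steps is at most $T$. On this system, every test of degree $d$ returns at least $0.8\exp(cT/d)$, where $c>0$ is a small absolute constant. For a damped, exponentially stable version, the existing tests still diverge exponentially in $T$. Conversely, degree $d$ achieves conservatism $\exp(O(T/d))$ for every shifted-affine system of fixed order with such scheduling and constant feedthrough.

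## I. Introduction

The Fundamental Lemma [1] allows finite-horizon dissipativity of a linear time-invariant system to be decided by one definiteness check on measured data [2]. Verhoek, Berberich, Haesaert, Allgöwer and Tóth [3] extended this characterization to *linear parameter-varying* (LPV) systems with shifted-affine scheduling dependence. In that setting, one condition must hold for each scheduling trajectory.

Two relaxations in [3] turn this family of conditions into a *semi-definite program* (SDP). The convex hull test uses a constant or affine Finsler multiplier and has exponentially many constraints. The S-procedure test is small but more conservative. Both perform well in the reported examples, and full-block multipliers [4] are suggested as a refinement [3, Rem. 7]. Further steps would be multipliers of higher degree and matrix sums of squares [5]. Since the dynamics couple only neighboring samples, one might hope that a fixed degree is accurate for all horizons, at least for systems of low order.

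In this paper, we show that this fails for

$$
y_k=\rho\,p_{k-1}y_{k-1}-\rho^3(1-p_{k-3})\,y_{k-3}+u_k,\qquad p_k\in[0,1], \tag{1}
$$

when $\rho\in(0,1]$ is close enough to one. The true worst case of (1) is simple: it is the constant scheduling $p\equiv1$, which gives a first-order lag.

The closest lower bounds that we know are the following. Ahmadi and Jungers [6] exhibit, for each $d$, a stable switched system with no Lyapunov function of degree $d$ or with $d$ quadratic pieces. Their system changes with $d$, and no rate of conservatism is derived. Miller, Wang and Guo [7] show that matrix sum-of-squares relaxations can fail to converge if each square is confined to a clique of variables. Our bound allows arbitrary time instants to interact. Grigoriev [8] proves linear degree bounds for parity equations on expander graphs. For scalar polynomials on the Boolean cube with chain-like interactions, however, constant degree is exact [9]. We obtain a growing degree bound from a chain generated by one fixed system, and it persists when all vertices of the scheduling set are checked.

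On the positive side, linear degree suffices for the matrix cube problem [10]. John's theorem gives guarantees for quadratic Lyapunov functions [11], including path-dependent ones [12, Sec. 6], and path-dependent storage functions are used for gain analysis in [13]. Our upper bound adapts these ideas. The main new result is the lower bound.

For one scheduling variable in $[0,1]$ without rate bounds, the contributions are:

- **C1:** A class of polynomial certificates that contains the convex hull and S-procedure tests of [3] at degree two;
- **C2:** An unconditional exponential lower bound for this class on (1), in terms of either the degree or the number of monomials in $p_k$ and $1-p_k$;
- **C3:** An upper bound for all shifted-affine systems with constant feedthrough, whose exponent matches that of C2 up to a constant factor.

Section II gives the problem setting, and Section III defines the certificates (C1). Sections IV and V prove the lower bound (C2) and the upper bound (C3). Section VI works out the resulting trade-offs, and Section VII concludes.

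### A. Notation

The imaginary unit is $\mathrm i$, the integers modulo four are $\mathbb Z_4$, and $|\cdot|$ is the Euclidean norm. For a quadratic form $M$, we write $M[v]$ for its value and $M[v,v']$ for its symmetric bilinear form. A polynomial is *multi-affine* if it is affine in each variable separately. Its values on a cube are convex combinations of its values at the vertices.

## II. Problem setting

Consider the shifted-affine representation

$$
y_k+\sum_{j=1}^{n_\mathrm r}a_j(p_{k-j})y_{k-j}=b_0u_k+\sum_{j=1}^{n_\mathrm r}b_j(p_{k-j})u_{k-j}, \tag{2}
$$

where $y_k\in\mathbb R^{n_\mathrm y}$, $a_j(p)=a_{j,0}+a_{j,1}p$, $b_j(p)=b_{j,0}+b_{j,1}p$, and $b_0$ is constant. The scalar scheduling $p_k\in[0,1]$ varies arbitrarily. Let

$$
s_\gamma=\sum_{k=1}^T\big(\gamma^2|u_k|^2-|y_k|^2\big).
$$

The *horizon-$T$ gain* $\gamma_T$ is the least $\gamma\ge0$ such that $s_\gamma\ge0$ on all trajectories starting from rest.

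As in [3], a noise-free data-dictionary is arranged in depth-$L$ Hankel matrices of the four signals $u$, $y$, $u^{\mathtt p}=pu$ and $y^{\mathtt p}=py$. Let $L=T+\tau$ with $\tau\ge n_\mathrm r$, and number the block rows by $k=1-\tau,\dots,T$. Multiplying these matrices by a vector $g$ gives sequences $w_k=(u_k,y_k)$ and $z_k=(u_k^{\mathtt p},y_k^{\mathtt p})$ that are linear in $g$. Define

$$
\mathcal G=\{g\mid w_k=z_k=0\text{ for }k\le0\},\qquad e_k=z_k-p_kw_k .
$$

The constraint $F(p)g=0$ in [3, Thm. 1] says that $g\in\mathcal G$ and $e_1=\dots=e_T=0$. On $\mathcal G$, the form $g^\top\Pi_Hg$ used there equals $s_\gamma$.

**Assumption 1 (Rich data).** For every $p\in[0,1]^T$, every trajectory starting from rest is produced by some $g\in\mathcal G$ with $e_1=\dots=e_T=0$.

This follows from the excitation condition in [3, Prop. 1], and we assume it throughout. Such data exist for (1), because every pair $(p,y)$ is generated by some input. One can therefore concatenate finitely many windows whose sequences $(w,z)$ span those of all trajectories from rest, preceding each by three zero outputs.

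Under Assumption 1, $\gamma\ge\gamma_T$ if and only if

$$
s_\gamma\ge0\quad\text{for all }(p,g)\in[0,1]^T\times\mathcal G\text{ with }e_1=\dots=e_T=0. \tag{3}
$$

*Problem statement.* If (3) is verified with polynomial multipliers of a given degree or size, by what factor can the best verifiable $\gamma$ exceed $\gamma_T$?

## III. Polynomial certificates

A *monomial* is a product of factors $p_k$ and $1-p_k$, with repetitions allowed. Let $\mathcal M$ be a finite set of monomials containing $1$, with cardinality $|\mathcal M|$ and maximal degree $\deg\mathcal M$.

**Definition 1 ($\mathcal M$-certificate).** An $\mathcal M$-certificate for $\gamma\ge 0$ is an identity on $\mathbb R^T\times\mathcal G$,

$$
s_\gamma=\sum_{k=1}^T\ell_k(p,g)^\top e_k+K(p)[g]+\sum_j\omega_j(p)f_j(p,g)^2, \tag{4}
$$

in which

1. $\ell_k$ and $f_j$ are linear in $g$, $K$ is quadratic in $g$, and their coefficients lie in $\operatorname{span}\mathcal M$;
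2. $\omega_j\in\mathcal M$;
3. $K$ is multi-affine in $p$, and $K(p)\succeq0$ for all $p\in\{0,1\}^T$.

The infimum of all $\gamma$ with such a certificate is denoted by $\gamma_T(\mathcal M)\in[0,\infty]$. The ratio $\gamma_T(\mathcal M)/\gamma_T$ is the *conservatism*. □

A certificate implies (3), and searching for one is an SDP. The three terms in (4) are a Finsler multiplier, a vertex test and a weighted sum of squares.

**Proposition 1 (The existing tests have degree two).** *If the convex hull test [3, Prop. 3], its constant-multiplier version [3, Rem. 5], or the S-procedure test [3, Prop. 4] verifies $\gamma$ for $p_k\in[0,1]$, then $\gamma$ has a certificate of degree at most two.*

*Proof.* Set $p_k=0$ for $k\le0$ and restrict to $g\in\mathcal G$. The nonzero entries of $F(p)g$ are then entries of $e_1,\dots,e_T$.

The convex hull test provides an affine $X(p)$ such that $M(p)=\Pi_H-XF-F^\top X^\top$ is positive semi-definite at the vertices. It also requires the coefficient of $p_k^2$ in $M$ to be $-Z_k$ with $Z_k\succeq0$. For constant $X$, we have $Z_k=0$. Hence $K=M-\sum_kp_k(1-p_k)Z_k$ is multi-affine, agrees with $M$ at the vertices, and satisfies

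$$
s_\gamma=2g^\top XFg+K(p)[g]+\sum_kp_k(1-p_k)Z_k[g].
$$

For the S-procedure test, with center and radius $1/2$, the congruence in the proof of [3, Prop. 4] gives

$$
s_\gamma=-\mu\sum_k|e_k|^2+\lambda\sum_kp_k(1-p_k)|w_k|^2+\sum_jf_j^2,
$$

where $\lambda\ge0$ and the $f_j$ are affine in $p$. (We read the off-diagonal blocks of that test with the sign dictated by the decomposition of $F$ in [3].) Both identities have the form (4). ∎

The same argument covers a full-block multiplier $\Theta$ with $s_\gamma\ge\Theta[(z,w)]$ on $\mathcal G$, for which $\Theta[(pw,w)]$ is concave in each $p_k$ and nonnegative at the vertices. Indeed, the difference of these two values of $\Theta$ is a combination of the $e_k$ with affine multipliers.

**Remark 1 (Methods outside the class).** Definition 1 does not cover certificates of higher degree in the signals or non-quadratic storage functions. It also does not cover solving a separate Finsler problem at each vertex or sample, as in [3, Rem. 6]. □

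## IV. A lower bound on the conservatism

### A. Main concept

We first determine the true gain of (1).

**Proposition 2 (True gain).** *For (1), the gain $\gamma_T$ is attained at $p\equiv1$, and $1\le\gamma_T\le\sum_{j=0}^{T-1}\rho^j$. For $\rho<1$, the system is exponentially stable, uniformly in the scheduling.*

*Proof.* For $\rho=1$, a realization is

$$
y_k=x_{k,1}+u_k,\qquad x_{k+1}=A(p_k)\left(x_k+\begin{bmatrix}u_k\\0\\0\end{bmatrix}\right),\qquad A(p)=\begin{bmatrix}p&1&0\\0&0&1\\p-1&0&0\end{bmatrix}.
$$

Every column of $A(p)$ has $1$-norm one. Multiplying the $k$th samples of $u$ and $y$ by $\rho^k$ gives the trajectories for general $\rho$. This proves the stability claim. It also shows that entry $(k,j)$ of the lower triangular input-output matrix has modulus at most $\rho^{k-j}$. For $p\equiv1$, this entry equals $\rho^{k-j}$, so this scheduling maximizes the spectral norm. That matrix has unit diagonal, and its row and column sums are at most $\sum_{j<T}\rho^j$. ∎

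We measure the complexity of a certificate by

$$
r(\mathcal M)=\max\Big\{1,\ \min\big\{\deg\mathcal M,\ \lceil8\ln|\mathcal M|\rceil\big\}\Big\}.
$$

**Theorem 1 (Exponential lower bound).** *Consider (1) with $0<\rho\le1$ and any data-dictionary satisfying Assumption 1. For every $T$ and every $\mathcal M$,*

$$
\gamma_T(\mathcal M)\ \ge\ 0.8\,\rho^T\exp\!\Big(\frac{cT}{r(\mathcal M)}\Big),\qquad c=3\cdot10^{-6}. \tag{5}
$$

The proof occupies the rest of this section. Suitable scheduling words rotate a plane of states by quarter turns, and another word adds the two coordinates of this plane. An impulse response stays on the coordinate axes, so the addition does not amplify it. After many random quarter turns, however, a low-degree certificate cannot exclude that the state lies on a diagonal, where the addition amplifies by $\sqrt2$. This loss can be repeated every $O(r(\mathcal M))$ steps.

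Combining a rotation with a rank-one map is a classical source of examples [6], [14]. We make the argument precise with a signed measure, following the duality method of [8].

### B. Scheduling words and stages

Let $\rho=1$ until Section IV-D, and write $r=r(\mathcal M)$. The scheduling values $0$ and $1$ act by

$$
A(0):(\alpha,\beta,\delta)\mapsto(\beta,\delta,-\alpha),\qquad A(1):(\alpha,\beta,\delta)\mapsto(\alpha+\beta,\delta,0).
$$

Identify $(\alpha,\beta,0)$ with $\alpha+\mathrm i\beta$, and read scheduling words from left to right. Direct substitution gives the following facts.

- **(W1)** The word $\mathsf I=000001$ acts on this plane as the identity, and $\mathsf R=010101$ acts as multiplication by $\mathrm i$. Hence $\mathsf W_b=\mathsf R^b\mathsf I^{3-b}$ multiplies by $\mathrm i^b$, for $b=0,1,2,3$.
- **(W2)** The words $010001$ and $110101$ map the state $1$ to $1$ and $-1$, respectively. The words $000101$ and $011101$ map the state $\mathrm i$ to $\mathrm i$ and $-\mathrm i$, respectively. Each of the four differs from $\mathsf R$ in one position.
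- **(W3)** The word $11$ maps every state in $\mathbb R^3$ to a multiple of $(1,0,0)$.

Set

$$
m=1500r,\qquad D=3r+2\le5r,\qquad h=42m+1.
$$

A *stage* has $h$ samples. It consists of $m$ *blocks* of the form $\mathsf R\mathsf W_b\mathsf W_{b'}$, followed by the symbol $1$, which we count as block $m+1$. A *pattern* selects one of the two indices $b,b'$ in each of the first $m$ blocks and fixes its value. Given a pattern and $\sigma\in\mathbb Z_4^m$, choose the other index in block $j$ so that $1+b+b'=\sigma_j$ modulo four. This defines $p(\sigma)\in\{0,1\}^h$, whose block $j$ multiplies the state by $\mathrm i^{\sigma_j}$.

A function of $\sigma$ has *level $t$* if it is a linear combination of functions that each depend on at most $t$ coordinates. Levels add under multiplication. A polynomial in $p$, or a form with polynomial coefficients, has level $t$ if it does after substituting $p=p(\sigma)$.

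The next lemma is a random restriction argument of the kind used in proof complexity; see [16].

**Lemma 1 (Choice of the pattern).** *Given at most $|\mathcal M|$ monomials in $p_1,\dots,p_h$ of degree at most $\deg\mathcal M$, there is a pattern for which all of them have level $r$.*

*Proof.* If $r\ge\deg\mathcal M$, every pattern works. Otherwise $r\ge8\ln|\mathcal M|$, and we choose the pattern uniformly at random.

Call a position *active* if it lies in one of the words $\mathsf W_b,\mathsf W_{b'}$ at a place where $\mathsf W_0$ and $\mathsf W_3$ differ. All other positions carry fixed symbols. A factor $p_k$ or $1-p_k$ at an active position is fixed to zero with probability at least $\frac12\cdot\frac14$, and different blocks are independent. A monomial with active factors in more than $r$ blocks therefore vanishes identically, except with probability at most $(7/8)^{r+1}<1/|\mathcal M|$. By the union bound, some pattern makes all these monomials vanish. The others depend on at most $r$ coordinates. ∎

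Let $\mathcal C=\{p\in[0,1]^h\mid p_1=0,\ p_{h-1}=p_h=1\}$. This face of the cube contains every $p(\sigma)$. For $p\in\mathcal C$, collect the response to the unit impulse at time one in

$$
v(p)=(y_k,y_k^{\mathtt p})_{k=1}^h,\qquad\text{and let}\qquad\mathcal V=\operatorname{span}\{v(p)\mid p\in\mathcal C\}.
$$

The map $p\mapsto v(p)$ is multi-affine. On $\mathcal V$, define the linear forms

$$
\eta=y_1,\qquad\xi=y^{\mathtt p}_h-y_{h-2}+y^{\mathtt p}_{h-2},\qquad\varepsilon_k=y_k^{\mathtt p}-p_ky_k .
$$

At a point $(p,v(p))$, we have $\eta=1$ and $\varepsilon_k=0$. By (1) and (W3), the state after the stage is $(\xi,0,0)$.

Multi-affinity limits how strongly a vertex test can penalize a neighboring trajectory.

**Lemma 2 (Changing one scheduling value).** *Let $K(p)$ be a quadratic form on $\mathcal V$ that is multi-affine in $p$ and positive semi-definite for $p\in\mathcal C$. Let $p,p'$ be vertices of $\mathcal C$ that differ in one entry, and let $q=\frac14p+\frac34p'$. Then*

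$$
K(p)[v(p')]\le K(p)[v(p)]+8K(q)[v(q)]. \tag{6}
$$

*Proof.* We have $v(p')=\frac43v(q)-\frac13v(p)$ and $K(p)\preceq4K(q)$. The triangle inequality gives

$$
K(p)[v(p')]^{1/2}\le\tfrac13K(p)[v(p)]^{1/2}+\tfrac83K(q)[v(q)]^{1/2}.
$$

Squaring and applying the Cauchy–Schwarz inequality proves (6). ∎

### C. A signed measure for one stage

**Proposition 3 (One-stage obstruction).** *For each pattern, there is a finitely supported signed measure $\Lambda$ on $\mathcal C\times\mathcal V$ with the following properties. Here $f(p,v)$ is any form of level $r$ that is linear in $v$.*

- *(a) $\Lambda(f\varepsilon_k)=0$ for $k=1,\dots,h$.*
- *(b) $\Lambda(\omega f^2)\ge0$ for every monomial $\omega$ of level $r$.*
- *(c) $\Lambda(K)\ge0$ for every $K$ as in Lemma 2 that has level $r$.*
- *(d) $1\le\Lambda(\eta^2)\le4/3$ and $\Lambda(\xi^2)\ge2$.*

*Proof.* Let $\sigma$ be uniform on $\mathbb Z_4^m$, with expectation $\mathbb E$. Write $v=v(p(\sigma))$. Under $\mathbb E$, all coefficients are evaluated at $p(\sigma)$. The state after block $j$ is $\chi_j=\mathrm i^{\sigma_1+\dots+\sigma_j}$, with $\chi_0=1$. The part of $v$ in block $j$ is $Y_j(\sigma_j)\chi_{j-1}$, where the real-linear map $Y_j(\sigma_j)$ gives the free response in that block. The map $Y_{m+1}$ is constant.

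*Step 1: Local pieces.* For $1\le s<m$, replace the leading $\mathsf R$ of block $s+1$ by each of the two words in (W2) that apply to $\pm\chi_s$. Let $v_s\in\mathcal V$ be the mean of the two resulting impulse responses.

The vector $v_s$ agrees with $v$ in blocks $1,\dots,s$. It vanishes after the replaced word, because the two states are then opposite. Its part in block $s+1$ is an odd function of $\chi_s\in\{\pm1,\pm\mathrm i\}$, so it equals $G\chi_s$ for a real-linear map $G$.

Put $v_0=0$, $v_m=v$ and $\Delta_j=v_j-v_{j-1}$. For $j\ge2$, the piece $\Delta_j$ equals $(Y_j(\sigma_j)-G)\chi_{j-1}$ in block $j$. In block $j+1$ it equals $G\chi_j$, or $Y_{m+1}\chi_m$ if $j=m$. It is zero elsewhere. Since $\chi_{j-1}=\mathrm i^{-\sigma_j}\chi_j$, we can write

$$
\Delta_j=H_j(\sigma_j)\chi_j,
$$

where $H_j(\sigma_j)$ is real-linear with values supported in blocks $j$ and $j+1$. These values lie in $\mathcal V$, because $\chi_j$ takes both values $1$ and $\mathrm i$ for each fixed $\sigma_j$. For $j=1$, the same properties hold with $H_1(\sigma_1)\chi=\operatorname{Re}(\mathrm i^{-\sigma_1}\chi)\Delta_1$, since $\Delta_1$ depends only on $\sigma_1$.

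Now rotate the states so that the last one is $\zeta=e^{\mathrm i\pi/4}$:

$$
\chi_j'=\zeta\bar\chi_m\chi_j,\qquad\Delta_j'=H_j(\sigma_j)\chi_j',\qquad v'=\sum_{j=1}^m\Delta_j'\in\mathcal V.
$$

In each block $j\ge3$, the vector $v'$ equals $Y_j\chi'_{j-1}$. From block three on, it is therefore a free response under $p(\sigma)$. In particular, $\varepsilon_k(v')=0$ in those blocks, and $\xi(v')=\operatorname{Re}\zeta+\operatorname{Im}\zeta=\sqrt2$.

*Step 2: Correlations.* Let $M$ be a quadratic form on $\mathcal V$ of level $3r$. Set $M_{jl}=\mathbb E\,M[\Delta_j,\Delta_l]$ and $M'_{jl}=\mathbb E\,M[\Delta'_j,\Delta'_l]$. There are unique complex functions $\phi_{jl},\psi_{jl}$ of $\sigma$, both of level $D$, such that

$$
M[H_j\chi,H_l\tilde\chi]=\operatorname{Re}\big(\phi_{jl}\,\chi\overline{\tilde\chi}+\psi_{jl}\,\chi\tilde\chi\big)\qquad\text{for all }\chi,\tilde\chi\in\mathbb C.
$$

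A function of level $D$ is orthogonal to every character $\mathrm i^{\nu\cdot\sigma}$ for which $\nu\in\mathbb Z_4^m$ has more than $D$ nonzero entries. For $j\le l$, the functions

$$
\chi_j\bar\chi_l=\chi'_j\overline{\chi'_l},\qquad\chi_j\chi_l,\qquad\chi'_j\chi'_l
$$

are multiples of characters with $l-j$, $l$ and $m-j$ nonzero entries, respectively. In particular,

$$
M_{jl}=0\quad\text{if }|j-l|>D. \tag{7}
$$

Define a signed measure $\Lambda_0$ by exchanging the second halves of $v$ and $v'$:

$$
\Lambda_0(M)=\mathbb E\Big(M[v]-M\Big[\sum_{j>m/2}\Delta_j\Big]+M\Big[\sum_{j>m/2}\Delta'_j\Big]\Big)=\sum_{j,l}\tilde M_{jl}.
$$

Here $\tilde M_{jl}=M'_{jl}$ if $j,l>m/2$, and $\tilde M_{jl}=M_{jl}$ otherwise. In the first case, $\mathbb E\,\psi_{jl}\chi_j\chi_l=0$. In the second, $\mathbb E\,\psi_{jl}\chi'_j\chi'_l=0$. Thus, in both cases,

$$
\tilde M_{jl}=\operatorname{Re}\mathbb E\big(\phi_{jl}\chi_j\bar\chi_l+\psi_{jl}\chi_j\chi_l+\psi_{jl}\chi'_j\chi'_l\big). \tag{8}
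$$

Applying orthogonality to the last two terms gives

$$
\tilde M_{jl}=M_{jl}\ \text{ if }\min(j,l)<m-D,\qquad\tilde M_{jl}=M'_{jl}\ \text{ if }\max(j,l)>D. \tag{9}
$$

*Step 3: The constraints.* The form $f\varepsilon_k$ has level $r+1\le3r$. If sample $k$ lies in block $j$, then $\varepsilon_k$ annihilates all pieces except those with index $j-1$ or $j$. For $j\le m/2$, (9) gives $\Lambda_0(f\varepsilon_k)=\mathbb E\,f(v)\varepsilon_k(v)=0$. For $j>m/2$, it gives $\Lambda_0(f\varepsilon_k)=\mathbb E\,f(v')\varepsilon_k(v')=0$. So $\Lambda_0$ satisfies (a). The same reasoning shows that

$$
\Lambda_0(\eta^2)=\mathbb E\,\eta(v)^2=1,\qquad\Lambda_0(\xi^2)=\mathbb E\,\xi(v')^2=2. \tag{10}
$$

*Step 4: The squares.* Since $\omega(p(\sigma))\in\{0,1\}$, we have $\omega f^2=(\omega f)^2$ at $p(\sigma)$. This form has level $3r$. Write $(\omega f)(H_j\chi)=\operatorname{Re}(c_j\chi)$, where $c_j(\sigma)$ has level $2r+1\le D$, and set $\Phi=\sum_jc_j\chi_j$. Then $\phi_{jl}=c_j\bar c_l/2$ and $\psi_{jl}=c_jc_l/2$, so (8) gives

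$$
2\Lambda_0(\omega f^2)=\mathbb E|\Phi|^2+\operatorname{Re}\mathbb E\,\Phi^2+\operatorname{Re}\big(\zeta^2\,\mathbb E\,\bar\chi_m^2\Phi^2\big). \tag{11}
$$

Expand $\Phi=\sum_\nu\hat\Phi(\nu)\mathrm i^{\nu\cdot\sigma}$, and let $\mathcal S$ be the support of $\hat\Phi$. Each $\nu\in\mathcal S$ has at most $D$ entries outside $\{0,1\}$. With $\mathbf 2=(2,\dots,2)$, define $\mathcal S_1=\mathcal S\cap(-\mathcal S)$ and $\mathcal S_2=\mathcal S\cap(\mathbf 2-\mathcal S)$. Then

$$
\mathbb E\,\Phi^2=\sum_{\nu\in\mathcal S_1}\hat\Phi(\nu)\hat\Phi(-\nu),\qquad\mathbb E\,\bar\chi_m^2\Phi^2=\sum_{\nu\in\mathcal S_2}\hat\Phi(\nu)\hat\Phi(\mathbf 2-\nu).
$$

An element of $\mathcal S_1$ has at most $D$ entries equal to $1$, and an element of $\mathcal S_2$ has at most $D$ entries equal to $0$. Since $m>3D$, the two sets are disjoint. By the Cauchy–Schwarz inequality, the moduli of the two sums add up to at most $\sum_{\nu\in\mathcal S_1\cup\mathcal S_2}|\hat\Phi(\nu)|^2\le\mathbb E|\Phi|^2$. Hence (11) is nonnegative, and $\Lambda_0$ satisfies (b).

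*Step 5: The vertex test.* Let $K$ be as in (c). We pass gradually from $v$ to $v'$, as in the IMS localization formula [15, Ch. 3]. Let $\theta_j=0$ for $j\le D$, let $\theta_j=\pi/2$ for $j\ge m-D$, and interpolate linearly in between. Positivity of $K$ and (9) give

$$
0\le\mathbb E\,K\Big[\sum_j\cos\theta_j\,\Delta_j\Big]+\mathbb E\,K\Big[\sum_j\sin\theta_j\,\Delta'_j\Big]=\sum_{j,l}\tilde K_{jl}\cos(\theta_j-\theta_l).
$$

Moreover, $\tilde K_{jl}=K_{jl}$ whenever $\theta_j\ne\theta_l$. With $\delta_s=e^{\mathrm i\theta_{s+1}}-e^{\mathrm i\theta_s}$, we obtain

$$
\begin{aligned}
\Lambda_0(K)&\ge\sum_{j,l}K_{jl}\big(1-\cos(\theta_j-\theta_l)\big)=\sum_{j<l}K_{jl}\Big|\sum_{s=j}^{l-1}\delta_s\Big|^2\\
&=\sum_{s,t}\operatorname{Re}(\delta_s\bar\delta_t)\ \mathbb E\,K\big[v_{\min(s,t)},\,v-v_{\max(s,t)}\big].
\end{aligned}
$$

By (7), the last expectation vanishes if $|s-t|\ge D$. Since $K\succeq0$, its modulus is always at most $\mathbb E(K[v_s]+K[v_t]+K[v])$. Also, $|\delta_s|\le\pi/(2(m-2D))$, and $\delta_s=0$ unless $D\le s<m-D$. Each $s$ has fewer than $2D$ indices $t$ with $|s-t|<D$, so

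$$
\Lambda_0(K)\ge-\frac{\pi^2D}{2(m-2D)^2}\sum_{s=D}^{m-D-1}\mathbb E\big(2K[v_s]+K[v]\big). \tag{12}
$$

Each $v_s$ is the mean of two responses $v(p')$, where $p'\in\mathcal C$ differs from $p(\sigma)$ in one entry. By convexity, $K[v_s]$ is at most the mean of the two corresponding right-hand sides of (6). Substituting these bounds into (12) gives $\Lambda_0(K)\ge-\Lambda_+(K)$. Here $\Lambda_+$ is a positive measure, independent of $K$, supported on finitely many points $(q,v(q))$ with $q\in\mathcal C$. Its mass is

$$
\frac{\pi^2D\,(2\cdot9+1)}{2(m-2D)}\le\frac{95\pi^2}{2980}<\frac13 .
$$

Set $\Lambda=\Lambda_0+\Lambda_+$, so that (c) holds. On the support of $\Lambda_+$, we have $\varepsilon_k=0$, $\omega\ge0$ and $\eta=1$. Hence (a) and (b) are preserved, and (10) gives (d). ∎

### D. Concatenation of the stages

*Proof of Theorem 1.* Suppose that $\gamma$ has an $\mathcal M$-certificate, and let $J=\lfloor(T-1)/h\rfloor$. We show that

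$$
\gamma^2\ge\rho^{2Jh}(3/2)^J. \tag{13}
$$

For $J=0$, this follows from $\gamma\ge\gamma_T\ge1$. Let $J\ge1$. Divide the first $Jh$ scheduling values into stages $p^{(1)},\dots,p^{(J)}\in\mathcal C$, and set $p_k=1$ for $k>Jh$.

For $v^{(1)},\dots,v^{(J)}\in\mathcal V$, write $\eta_j=\eta(v^{(j)})$ and $\xi_j=\xi(v^{(j)})$. Define a sequence $(w,z)$ as follows:

- $u_1=\eta_1\cdots\eta_J$, all other inputs are zero, and $u^{\mathtt p}=0$;
- in stage $j$, the samples $\rho^{1-k}(y_k,y_k^{\mathtt p})$ form the vector $\xi_1\cdots\xi_{j-1}\,\eta_{j+1}\cdots\eta_J\,v^{(j)}$;
- for $k>Jh$, $y_k=y_k^{\mathtt p}=\rho^{k-1}\xi_1\cdots\xi_J$.

This sequence is multilinear in $v^{(1)},\dots,v^{(J)}$. If $v^{(j)}=v(p^{(j)})$ for all $j$, it is the impulse response of (1). All its values therefore lie in the span of such responses. By Assumption 1, they lie in the image of $\mathcal G$ under $g\mapsto(w,z)$. Composing with a linear right inverse on that image gives a multilinear map $g(v^{(1)},\dots,v^{(J)})\in\mathcal G$.

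Each monomial in $\mathcal M$ is now zero or a product of one monomial per stage. For each stage, apply Lemma 1 to these factors, and let $\Lambda^{(j)}$ be the measure of Proposition 3 for the resulting pattern. Substitute $g(v^{(1)},\dots,v^{(J)})$ into (4), and integrate against $\Lambda^{(1)}\otimes\dots\otimes\Lambda^{(J)}$. Every $f_j$ and every entry of $\ell_k$ is a sum of products of linear forms of level $r$, with one factor per stage. We treat the three terms of (4) in turn.

*Multiplier terms.* The input component of $e_k$ vanishes, because $p_1=0$. The output component vanishes for $k>Jh$. Otherwise it is a product over the stages in which one factor is a residual $\varepsilon$. By (a), every $\ell_k^\top e_k$ integrates to zero.

*Squares.* By (b), for each stage factor $\omega$ of a monomial, $(f,\tilde f)\mapsto\Lambda^{(j)}(\omega f\tilde f)$ is positive semi-definite on the linear forms of level $r$. A tensor product of positive semi-definite forms is positive semi-definite. Every weighted square in (4) therefore has a nonnegative integral. The same holds for every $y_k^2$.

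*Vertex term.* Fix the variables of stages $2,\dots,J$. Then $K$ satisfies the hypotheses of (c) in stage one, so its $\Lambda^{(1)}$-integral is nonnegative. This integral is a finite linear combination of evaluations of $K$. In each remaining stage, it is thus still quadratic in $v^{(j)}$, multi-affine in $p^{(j)}$ and of level $r$. Repeating the argument shows that the full integral is nonnegative.

It follows that $s_\gamma$ has a nonnegative integral. Discarding all output terms except $y_{Jh+1}^2$ gives

$$
\gamma^2\prod_j\Lambda^{(j)}(\eta^2)\ \ge\ \rho^{2Jh}\prod_j\Lambda^{(j)}(\xi^2).
$$

Property (d) now yields (13). Finally, $Jh\le T$, $J\ge T/h-1$ and $h\le63001r$. Since $\sqrt{2/3}>0.8$ and $\frac12\ln(3/2)/63001>3\cdot10^{-6}$, we obtain (5). ∎

**Remark 2 (The constant).** The constant $c$ is small and has not been optimized. Theorem 1 describes growth with the horizon and says nothing about the short horizons simulated in [3]. For certificates with $K=0$, Step 5 is unnecessary and $m=20r$ suffices. The proof then gives $\gamma\ge\rho^T2^{J/2}$ with $J=\lfloor(T-1)/(840r+1)\rfloor$. □

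## V. A matching upper bound

Divide $\{1,\dots,T\}$ into $J=\lceil T/d\rceil$ consecutive windows of length $d$, the last possibly shorter. Let $\mathcal M_d$ consist of the products $\prod_{k\in S}p_k$ with $S$ contained in one window. Then $\deg\mathcal M_d\le d$ and $|\mathcal M_d|\le J2^d$.

We use John's theorem [17] in the following form: if $\sqrt V$ is a seminorm on $\mathbb R^n$, then there is a quadratic form $Q\succeq0$ with $Q\le V\le nQ$. For a seminorm with a kernel, apply the usual statement on the quotient space.

**Theorem 2 (Achievable conservatism).** *For every system (2) with $p_k\in[0,1]$, every data-dictionary satisfying Assumption 1, and all $d,T\ge1$,*

$$
\gamma_T(\mathcal M_d)\le n^{(\lceil T/d\rceil-1)/2}\,\gamma_T,\qquad n=n_\mathrm yn_\mathrm r .
$$

*Proof.* For $g\in\mathcal G$, define $x_k=(x_k^1,\dots,x_k^{n_\mathrm r})\in\mathbb R^n$ by $x_1=0$, $x_k^{n_\mathrm r+1}=0$ and

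$$
x^j_{k+1}=x_k^{j+1}+b_{j,0}u_k+b_{j,1}u_k^{\mathtt p}-a_{j,0}y_k-a_{j,1}y_k^{\mathtt p}.
$$

Equation (2) is linear in $(w,z)$ and holds for each Hankel column at every $k\ge1$. Hence

$$
y_k=x_k^1+b_0u_k,\qquad x_{k+1}=\hat x_{k+1}+\Gamma e_k,\qquad\hat x_{k+1}=A(p_k)x_k+B(p_k)u_k,
$$

where $A$ and $B$ are affine and $\Gamma$ is constant. With $e_k=0$, this is a realization of (2).

Fix $\gamma>\gamma_T$. For this realization started at $x_k=x$, let $V_k(x)$ be the supremum of $\sum_{t=k}^T(|y_t|^2-\gamma^2|u_t|^2)$ over all inputs and all schedulings with values in $\{0,1\}$. For each scheduling, the objective is strictly concave in the input, and its supremum is a positive semi-definite quadratic form in $x$. Thus $\sqrt{V_k}$ is a seminorm.

Number the windows by $j=0,\dots,J-1$. Let $t_j$ be the first sample of window $j$, and let $t_J=T+1$. Choose $Q_j\le V_{t_j}\le nQ_j$, with $Q_J=0$.

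Within window $j$, set $P_{t_j}=nQ_j$ and $P_{t_{j+1}}=Q_{j+1}$. For $t_j<k<t_{j+1}$ and $p_k,\dots,p_{t_{j+1}-1}\in\{0,1\}$, define backwards

$$
P_k[x]=\sup_u\big(P_{k+1}[A(p_k)x+B(p_k)u]+|x^1+b_0u|^2-\gamma^2|u|^2\big).
$$

By induction, $0\le P_k\le V_k$, so these are finite quadratic forms. Extend them multi-affinely in the scheduling. For each $k$ in the window, define

$$
K_k=\gamma^2|u_k|^2-|y_k|^2+P_k[x_k]-2P_{k+1}[\hat x_{k+1},x_{k+1}]+P_{k+1}[x_{k+1}].
$$

As a function of $(p,g)$, this is multi-affine in $p$, because the $x_k$ depend only on $g$ and $P_{k+1}$ does not depend on $p_k$. Its coefficients lie in $\operatorname{span}\mathcal M_d$. At a vertex,

$$
K_k=\big(\gamma^2|u_k|^2-|y_k|^2+P_k[x_k]-P_{k+1}[\hat x_{k+1}]\big)+P_{k+1}[\Gamma e_k]\ge0.
$$

For $k=t_j$, this uses $nQ_j\ge V_{t_j}$ and $P_{k+1}\le V_{k+1}$. We also have

$$
\gamma^2|u_k|^2-|y_k|^2=K_k-2P_{k+1}[x_{k+1},\Gamma e_k]+P_{k+1}[x_{k+1}]-P_k[x_k].
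$$

Multiply this identity by $\alpha_k=n^{J-1-j}$ in window $j$, and sum over $k$. The storage terms cancel, both within and between windows, and we obtain

$$
\sum_k\alpha_k\big(\gamma^2|u_k|^2-|y_k|^2\big)=\sum_k\alpha_kK_k-2\sum_k\alpha_kP_{k+1}[x_{k+1},\Gamma e_k]. \tag{14}
$$

Let $\gamma'=n^{(J-1)/2}\gamma$. Since $1\le\alpha_k\le n^{J-1}$, the form $s_{\gamma'}$ exceeds the left-hand side of (14) by a sum of squares that does not depend on $p$. This gives an $\mathcal M_d$-certificate for $\gamma'$. Letting $\gamma\downarrow\gamma_T$ completes the proof. ∎

## VI. Examples

We now combine the two theorems for (1), for which $n=3$.

### A. Example I: Complexity versus conservatism

Let $\rho=1$, so that $\gamma_T\le T$. If $\mathcal M$ contains all monomials of degree at most $d\ge1$, then

$$
\frac{cT}{d}-\ln(2T)\ \le\ \ln\frac{\gamma_T(\mathcal M)}{\gamma_T}\ \le\ \frac{\ln3}{2}\cdot\frac Td .
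$$

For every fixed $\alpha>1$, the theorems also give the following as $T\to\infty$.

- With at most $T^\alpha$ monomials of any degree, the least possible conservatism is $\exp(\Theta(T/\ln T))$. For the upper bound, take $d=\lfloor(\alpha-1)\log_2T\rfloor$ in Theorem 2.
- For conservatism at most $T^\alpha$, the least possible degree is $\Theta(T/\ln T)$, and the least number of monomials is $\exp(\Theta(T/\ln T))$. For the upper bounds, take $d=\lceil T/\ln T\rceil$.

The lower bounds hold even if the monomials are selected with full knowledge of the system. The statements on degree do not depend on the polynomial basis. Those on size refer to products of $p_k$ and $1-p_k$.

### B. Example II: An exponentially stable system

Let $\rho<1$, so that $\gamma_T\le1/(1-\rho)$ for every horizon. By Proposition 1 and Theorem 1, the convex hull and S-procedure tests of [3] are infeasible or return at least $0.8(\rho e^{c/2})^T$. This grows exponentially whenever $\rho>e^{-c/2}$. The convex hull test thus has exponentially many constraints and is still exponentially conservative.

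The degree needed to prevent this divergence is determined up to a constant factor.

**Proposition 4 (Horizon-independent bounds).** *Consider (1) with $\rho<1$, under Assumption 1 for each horizon. If certificates of degree at most $d\ge1$ verify one finite $\gamma$ for all $T$, then $d\ge c/\ln(1/\rho)$. Conversely, if $d\ge\ln3/\ln(1/\rho)$, then $\gamma_T(\mathcal M_d)\le2\sqrt3/(1-\rho)$ for all $T$.*

*Proof.* The first claim follows from (5) as $T\to\infty$. For the second, put $\beta=3^{1/(2d)}\le\rho^{-1/2}$. The signals $\beta^k(w_k,z_k)$ satisfy the linear relation for (1) with $\rho$ replaced by $\beta\rho$, and their residuals are $\beta^ke_k$. The gain of that system is at most $1/(1-\sqrt\rho)\le2/(1-\rho)$.

Apply (14) to these signals with any $\gamma>2/(1-\rho)$. In terms of the original signals, the weights are $\alpha_k\beta^{2k}\in[3^{J-1},3^J]$. Dividing by $3^{J-1}$ and adding squares as before gives a certificate for $\sqrt3\gamma$. ∎

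As $\rho\to1$, the required degree is therefore proportional to the infinite-horizon gain $1/(1-\rho)$.

## VII. Conclusions and future work

For one scheduling variable in $[0,1]$ without rate bounds and constant feedthrough, certificates of degree $d$ lose at most a factor $\exp(O(T/d))$ in the horizon-$T$ gain at fixed system order. One third-order system forces a loss of this form, up to a factor $2T$ and the constant in the exponent. Richer data, multi-convex full-block multipliers, bounded-degree sums of squares and monomials that couple distant time instants do not remove it.

The optimal constant and its dependence on the system order remain open, as does the effect of rate bounds. System (1) is easy to analyze with a polyhedral norm, which suggests studying data-driven certificates that are not quadratic in the signals.
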